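\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{summary}[theorem]{Summary}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\wT}{\widetilde T}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nrank}{nrank}
\DeclareMathOperator{\range}{range}
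\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Solving singular eigenvalue problems\\ by an arbitrary rank-completing perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A singular pencil can be made regular by a perturbation whose rank equals its rank deficiency. Hochstenbach, Mehl, and Plestenjak showed that, for a generic perturbation of this kind, the original eigenvalues can be recognized from the new eigenvectors. We remove the genericity assumption and replace the pencil by any square holomorphic matrix function. For every perturbation of that rank which yields a regular problem, a Kalman decomposition of the Jordan chains returns the original eigenvalues with all their partial multiplicities, even if they have merged with spurious ones. If the outer factors of the perturbation are constant, we also recover the minimal indices of a matrix polynomial and, for a symmetry-preserving perturbation of a pencil, the regular part up to congruence. As a consequence, the semisimplicity assumption in the known generic result for matrix polynomials can be dropped. All results concern exact arithmetic.
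\end{abstract}

\section{Introduction}\label{sec:intro}
We consider a holomorphic function $T:\Omega\to\C^{n,n}$ on a domain $\Omega\subseteq\C$ that is singular, that is,
\[
\det T(\lambda)\equiv0 .
\]
The main examples are pencils $A-\lambda B$ and matrix polynomials; rectangular problems are included after padding with zeros. We write the \emph{normal rank} as
\[
\nrank T:=\max_{\zeta\in\Omega}\rank T(\zeta)=n-k,
\]
and call $\lambda_0$ an \emph{eigenvalue} if $\rank T(\lambda_0)<\nrank T$.

For pencils, the classical way to find the eigenvalues is to deflate the singular part by a staircase algorithm \cite{VD79}. Hochstenbach, Mehl, and Plestenjak \cite{HMP19} proposed to solve instead one regular problem
\begin{equation}\label{pert}
\wT(\lambda)=T(\lambda)+U\,D(\lambda)\,V^\top ,
\end{equation}
where $U,V$ are $n\times k$ and $D$ is $k\times k$. We call the perturbation \emph{rank-completing} if $\wT$ is regular. (We use transposes throughout, also for left eigenvectors, and absorb the scalar $\tau$ of \cite{HMP19} into $D$.)

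Their main result \cite[Thms.~4.3 and 4.6]{HMP19} assumes that $T$ is a pencil, that $D$ is a regular diagonal pencil sharing no eigenvalue with $T$, and that $U,V$ are generic. It states that the regular part of $T$ survives, and that the eigenvalues of $\wT$ are sorted by their right and left eigenvectors $x,y$. Both $V^\top x$ and $U^\top y$ vanish for the \emph{true} eigenvalues, those of $T$. Neither vanishes for the \emph{prescribed} eigenvalues, those of $D$. Exactly one vanishes for the remaining, \emph{random} eigenvalues, which are simple.

This theorem has since been carried over to projections and augmentations \cite{HMP23}, to Hermitian pencils with complex Hermitian perturbations \cite{HMPIII}, and to matrix polynomials whose eigenvalues are all semisimple \cite[Thm.~3.2]{HMPpoly}. Whether semisimplicity can be dropped was left open in \cite[Rem.~3.4]{HMPpoly}. The conditioning of simple true eigenvalues is analyzed in \cite{KP24}, and \cite[Sec.~14.4.2]{EKN26} is a recent survey. All these results need generic or random $U$ and $V$.

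The assumption cannot simply be deleted. Consider
\begin{equation}\label{ex0}
T_0(\lambda)=\begin{bmatrix}0&-\lambda&1\\-\lambda&0&0\\1&0&0\end{bmatrix},
\qquad U=V=e_3,\qquad D(\lambda)=1-\lambda .
\end{equation}
The pencil $T_0$ has no eigenvalues, but the perturbed pencil has determinant $-\lambda^2(1-\lambda)$. Up to scaling, its only right or left eigenvector at $0$ is $e_2$, and $e_3^\top e_2=0$. So the orthogonality test accepts a spurious eigenvalue. In Example~\ref{ex:merge}, a true eigenvalue and two spurious ones even merge into one Jordan block.

We show that nevertheless \emph{no information is ever lost}. At each point $\lambda_0$, the Jordan chains of $\wT$, together with $U$ and $V$, define a small linear system. The four blocks of its Kalman decomposition carry exactly the true, the prescribed, and the two kinds of random partial multiplicities (Theorem~\ref{thm:main}). The only hypothesis on the perturbation is that $\wT$ is regular. The function $T$ may be nonlinear, all Jordan structures and coincidences of eigenvalues are allowed, and $U,V$ may depend on $\lambda$. The test of \cite{HMP19} is the case of a system of order one. For constant $U,V$ we obtain three further results.
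\begin{itemize}
\item The spectral data of $\wT$ give the minimal indices of a matrix polynomial (Theorem~\ref{thm:indices}). For pencils they give the regular part, up to congruence if the perturbation preserves a symmetry (Theorem~\ref{thm:pencil}).
\item If $D$ is regular and shares no eigenvalue with $T$, the classification of \cite{HMP19} holds for almost all real or complex $U,V$, for every holomorphic $T$ (Theorem~\ref{thm:generic}). This answers the question from \cite{HMPpoly}.
\item For symmetric $T$, regular symmetric $D$, and almost all $U=V$, every random eigenvalue passes the eigenvector test but is exposed by its second Jordan vector (Theorem~\ref{thm:double}). This resolves the difficulty noted in \cite[Rem.~4.8]{HMP19} without the complex perturbations of \cite{HMPIII}.
\end{itemize}

Our tools come from system theory. The decomposition is Kalman's \cite{Kal63}, and its uncontrollable and unobservable modes correspond to Rosenbrock's decoupling zeros \cite{Ros70}. The description of zeros as the spectrum of a map on a quotient space goes back to Morse \cite{Mor73} and, in the language of modules, to Wyman and Sain \cite{WS81}. The matrices that locate the random eigenvalues already appear in \cite[Lem.~4.5]{HMP19} and \cite[Lem.~3.1]{HMPpoly}. To our knowledge, the identification of the four Kalman blocks for \eqref{pert} is new.

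Section~\ref{sec:prelim} collects background, and Section~\ref{sec:appl} describes situations that the generic theory does not cover. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:random} treats random $U$ and $V$. The resulting method, examples, and conclusions follow in Sections~\ref{sec:method}--\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}
The set $\Lambda(T)$ of eigenvalues is closed and discrete in $\Omega$, hence countable. Fix $\lambda_0\in\Omega$ and put $t=\lambda-\lambda_0$. Let $\cH$ and $\cM$ be the ring of holomorphic germs and the field of meromorphic germs at $\lambda_0$. As $\cH$ is a principal ideal domain whose only prime is $t$, we have the following standard form; see, e.g., \cite{GS71}.

\begin{theorem}[Local Smith form]\label{thm:smith}
Let $T\in\cH^{n,n}$ have normal rank $n-k$. There are $E_1,E_2\in\cH^{n,n}$, nonsingular at $\lambda_0$, and unique integers $0\le\kappa_1\le\dots\le\kappa_{n-k}$ such that
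\[
T=E_1\begin{bmatrix}R&0\\0&0\end{bmatrix}E_2,\qquad
R=\diag(t^{\kappa_1},\dots,t^{\kappa_{n-k}}).
\]
\end{theorem}

The positive $\kappa_i$ are the \emph{partial multiplicities} of $T$ at $\lambda_0$, and their sum is the algebraic multiplicity. Let $P$ consist of the first $n-k$ columns of $E_1$, and $Q$ of the first $n-k$ rows of $E_2$. Then
\begin{equation}\label{PRQ}
T=PRQ,\qquad\text{$P$ has a left inverse and $Q$ a right inverse over $\cH$.}
\end{equation}
Let $X$ consist of the last $k$ columns of $E_2^{-1}$, and $Y^\top$ of the last $k$ rows of $E_1^{-1}$. Then $TX=0$ and $Y^\top T=0$, and $X,Y$ have rank $k$ at every point near $\lambda_0$. We call any holomorphic $n\times k$ matrices with these properties right and left \emph{null bases}. A null basis has a local holomorphic left inverse, so two right (or two left) null bases differ by a factor that is invertible over $\cH$. Hence the eigenvalues and partial multiplicities of
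\[
G_r:=V^\top X,\qquad G_l:=U^\top Y
\]
do not depend on the choice of $X$ and $Y$. We call the eigenvalues of $G_r$ and $G_l$ the \emph{right} and \emph{left random eigenvalues}, even when $U$ and $V$ are not random.

For a regular $F\in\cH^{p,p}$ we define the finite-dimensional space
\[
\cR(F):=F^{-1}\cH^p/\cH^p\subseteq\cM^p/\cH^p ,
\]
and write $[x]$ for the class of $x\in\cM^p$. Multiplication by $F$ identifies $\cR(F)$ with $\cH^p/F\cH^p$. By Theorem~\ref{thm:smith}, multiplication by $\lambda$ on either space has the single eigenvalue $\lambda_0$, and its Jordan block sizes are the partial multiplicities of $F$.

A \emph{spectral triple} $(Z,J,W)$ of $F$ at $\lambda_0$ is a minimal realization of the principal part of $F^{-1}$. That is, $J\in\C^{a,a}$, the matrix $J_0:=J-\lambda_0I$ is nilpotent, and
\begin{equation}\label{triple}
F^{-1}-Z(\lambda I-J)^{-1}W\in\cH^{p,p},\qquad
\bigcap_{i\ge0}\ker ZJ^i=\{0\},\qquad \sum_{i\ge0}\range J^iW=\C^a .
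\end{equation}
Such a triple exists and is unique up to similarity \cite{Kai80}. By Keldysh's theorem (see \cite{Bey12}), one may take $J$ in Jordan form, with right Jordan chains as columns of $Z$ and left Jordan chains as rows of $W$. For a simple eigenvalue, $Z=x$ and $W=y^\top$ with suitably scaled eigenvectors $x,y$. The following standard fact connects the two descriptions.

\begin{lemma}\label{lem:phi}
The map $\varphi(\xi):=[Z(\lambda I-J)^{-1}\xi]$ is an isomorphism from $\C^a$ onto $\cR(F)$, and $\varphi(J\xi)=\lambda\varphi(\xi)$. For $f=\sum_jf_jt^j\in\cH^p$,
\begin{equation}\label{phif}
[F^{-1}f]=\varphi\Big(\sum_jJ_0^jWf_j\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $(\lambda I-J)^{-1}=\sum_{i\ge0}t^{-i-1}J_0^i$. This gives $t\varphi(\xi)=\varphi(J_0\xi)$, and the second condition in \eqref{triple} shows that $\varphi$ is injective. The first condition gives $[F^{-1}f_j]=\varphi(Wf_j)$. Since $t^aF^{-1}$ is holomorphic, \eqref{phif} follows. By the third condition, the arguments of $\varphi$ in \eqref{phif} fill $\C^a$. So the range of $\varphi$ is $\cR(F)$.
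\end{proof}

If $T$ is a matrix polynomial, it has a right \emph{minimal basis} \cite{For75}. This is a polynomial null basis $X$ that has a polynomial left inverse, and whose columns have linearly independent leading coefficients. The column degrees $m_1,\dots,m_k$ are the right minimal indices. The left minimal indices $n_1,\dots,n_k$ are those of $T^\top$, and we put $M=\sum m_i$ and $N=\sum n_i$. If $T$ and $D$ have degree at most $d$ and $U,V$ are constant, all local results below extend to $\lambda_0=\infty$ by applying them to $\lambda^dT(1/\lambda)$ and $\lambda^dD(1/\lambda)$ at $0$.

\section{Motivation and applications}\label{sec:appl}
We describe three settings in which the hypotheses of the existing theory are out of reach.

\subsection{Symmetry structures}
To preserve the symmetry of $T=T^\top$, one takes $V=U$. Then $G_l=G_r$, so every right random eigenvalue is also a left one, whatever $U$ is. Structure can also force a prescribed eigenvalue to be a true one. An even pencil $D_A-\lambda D_B$, where $D_A^\top=D_A$ and $D_B^\top=-D_B$, has a singular $D_B$ if its size $k$ is odd. So $\infty$ is prescribed, whether or not it is an eigenvalue of $T$.

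\subsection{Sparse perturbations and borders}\label{sec:sparse}
Choose $\zeta\notin\Lambda(T)$, and select $n-k$ independent rows and $n-k$ independent columns of $T(\zeta)$. Let $U$ and $V$ consist of the unit vectors for the other rows and columns, respectively. Then $G_l(\zeta)$ and $G_r(\zeta)$ are nonsingular. By Proposition~\ref{prop:factor} below, every regular diagonal $D$ now gives a rank-completing perturbation, and it changes only $k$ entries of $T$.

Meerbergen and Wang \cite{MW24} obtain such $U,V$ from an LU factorization and use them as borders of a pencil, together with an eigenvector test. Bordering is itself a nongeneric rank-completing perturbation, of rank $2k$:
\[
\begin{bmatrix}T&UD_1\\D_2V^\top&0\end{bmatrix}
=\begin{bmatrix}T&0\\0&0\end{bmatrix}
+\begin{bmatrix}U&0\\0&I\end{bmatrix}
\begin{bmatrix}0&D_1\\D_2&0\end{bmatrix}
\begin{bmatrix}V&0\\0&I\end{bmatrix}^\top .
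\]

With sparse factors, coincidences of eigenvalues may be unavoidable. Take distinct $\mu_0,\dots,\mu_m$ and the $m\times(m+1)$ pencil with rows $(\lambda-\mu_{i-1})e_{i-1}^\top-(\lambda-\mu_i)e_i^\top$, $i=1,\dots,m$. Let $T$ be its direct sum with $\diag(\lambda-\mu_0,\dots,\lambda-\mu_m)$, with a zero row appended. Then $n=2m+2$, $k=1$, and the nonzero entries of $X$ are $\prod_{j\ne i}(\lambda-\mu_j)$, $i=0,\dots,m$. Thus $G_r(\mu_i)=0$ whenever entry $i$ of $V$ is zero. Every admissible $V$ with fewer than $n/2$ nonzero entries places a random eigenvalue on a true one.

\subsection{Nonlinear problems}
The zeros of a control system with a delay are the eigenvalues of a system matrix such as
\[
\begin{bmatrix}\lambda I-A_0-e^{-\lambda}A_1&B_0\\-C_0&D_0\end{bmatrix}.
\]
This matrix is rectangular if the numbers of inputs and outputs differ. Neither the Kronecker form used in \cite{HMP19} nor the degree count used in \cite{HMPpoly} is available for it.

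\section{Arbitrary rank-completing perturbations}\label{sec:main}
In this section, $U$, $V$, and $D$ in \eqref{pert} are holomorphic near $\lambda_0$. By \eqref{PRQ}, every holomorphic perturbation of normal rank $k$ has this form locally. This includes the more general pencil perturbations set aside in \cite[Rem.~4.1]{HMP19}. We begin with a factorization of $\wT$ into square matrices.

\begin{proposition}\label{prop:factor}
With $P,R,Q$ as in \eqref{PRQ}, we have
\begin{equation}\label{factor}
\wT=\bU\Delta\bV,\qquad
\bU=[P\ \ U],\quad
\Delta=\begin{bmatrix}R&0\\0&D\end{bmatrix},\quad
\bV=\begin{bmatrix}Q\\V^\top\end{bmatrix}.
\end{equation}
At $\lambda_0$, the matrices $\bU$ and $\bV$ have the partial multiplicities of $G_l$ and $G_r$, respectively. Moreover,
\begin{equation}\label{det}
\det\wT=c\,\det R\,\det D\,\det G_r\,\det G_l,\qquad c\in\cH,\quad c(\lambda_0)\ne0 .
\end{equation}
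In particular, $\wT$ is regular if and only if $D$, $G_r$, and $G_l$ are regular.
\end{proposition}

\begin{proof}
Multiplying out gives \eqref{factor}. By the definitions of $P,Q,X,Y$,
\[
E_1^{-1}\bU=\begin{bmatrix}I&\times\\0&G_l^\top\end{bmatrix},\qquad
\bV E_2^{-1}=\begin{bmatrix}I&0\\\times&G_r\end{bmatrix}.
\]
The blocks $\times$ can be eliminated over $\cH$, and \eqref{det} holds with $c=\det E_1\det E_2$.
\end{proof}

The factors in \eqref{factor} involve the unknown structure of $T$. We now separate their contributions using only $\wT$, $U$, and $V$. Let $\wT$ be regular, with spectral triple $(Z,J,W)$ at $\lambda_0$. Expand $U=\sum U_jt^j$ and $V=\sum V_jt^j$, and put
\[
\widehat U:=\sum_jJ_0^jWU_j\in\C^{a,k},\qquad
\widehat V:=\sum_jV_j^\top ZJ_0^j\in\C^{k,a}.
\]
For constant $U,V$ these are just $WU$ and $V^\top Z$. The controllable and unobservable subspaces of the system $(J,\widehat U,\widehat V)$ are the $J$-invariant subspaces
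\begin{equation}\label{CN}
\cC:=\sum_{i=0}^{a-1}\range J^i\widehat U,\qquad
\cN:=\bigcap_{i=0}^{a-1}\ker\widehat VJ^i .
\end{equation}
Our main result identifies the four pieces into which they cut $\C^a$.

\begin{theorem}\label{thm:main}
Let $T$ be a holomorphic $n\times n$ matrix function of normal rank $n-k$. Let $U,V$ (of size $n\times k$) and $D$ (of size $k\times k$) be holomorphic near $\lambda_0$, and assume that $\wT=T+UDV^\top$ is regular. Then the Jordan block sizes of the map induced by $J$
\begin{enumerate}
\item on $\cN/(\cN\cap\cC)$ are the partial multiplicities of $T$ at $\lambda_0$;
\item on $\cC/(\cN\cap\cC)$ are the partial multiplicities of $D$ at $\lambda_0$;
\item on $\cN\cap\cC$ are the partial multiplicities of $G_r$ at $\lambda_0$;
\item on $\C^a/(\cN+\cC)$ are the partial multiplicities of $G_l$ at $\lambda_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi:\C^a\to\cR(\wT)$ be the isomorphism of Lemma~\ref{lem:phi}. For a subspace $\mathcal S\subseteq\C^a$, let
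\[
L(\mathcal S):=\{x\in\cM^n:[x]\in\varphi(\mathcal S)\}.
\]
The map $L$ respects sums and intersections. For $J$-invariant $\mathcal S_1\subseteq\mathcal S_2$, the map induced by $J$ on $\mathcal S_2/\mathcal S_1$ is similar to multiplication by $\lambda$ on $L(\mathcal S_2)/L(\mathcal S_1)$. We have $L(\{0\})=\cH^n$ and $L(\C^a)=\wT^{-1}\cH^n$.

We first determine $L(\cC)$ and $L(\cN)$. By \eqref{phif}, $[t^i\wT^{-1}Ue]=\varphi(J_0^i\widehat Ue)$ for $e\in\C^k$ and $i\ge0$. Also, the coefficient of $t^{-i-1}$ in $V^\top Z(\lambda I-J)^{-1}\xi$ is
\[
\sum_jV_j^\top ZJ_0^{i+j}\xi=\widehat VJ_0^i\xi .
\]
Since $J$ may be replaced by $J_0$ in \eqref{CN}, it follows that
\begin{equation}\label{LCN}
L(\cC)=\cH^n+\wT^{-1}U\cH^k,\qquad
L(\cN)=\{x\in\cM^n:\wT x\in\cH^n,\ V^\top x\in\cH^k\}.
\end{equation}

Next we multiply by $\bV$, which is invertible over $\cM$ and commutes with multiplication by $\lambda$. From \eqref{factor},
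\[
\bV\wT^{-1}U=\Delta^{-1}\bU^{-1}U=\begin{bmatrix}0\\D^{-1}\end{bmatrix}.
\]
So $\bV L(\cC)$ consists of the pairs $(Qh,\,V^\top h+D^{-1}f)$ with $h\in\cH^n$ and $f\in\cH^k$. Since $Q\cH^n=\cH^{n-k}$ and $V^\top h\in\cH^k\subseteq D^{-1}\cH^k$, we obtain
\begin{equation}\label{VLC}
\bV L(\cC)=\cH^{n-k}\oplus D^{-1}\cH^k .
\end{equation}
If $V^\top x\in\cH^k$, then $\wT x\in\cH^n$ is equivalent to $PRQx\in\cH^n$. As $P$ has a left inverse over $\cH$, this is equivalent to $RQx\in\cH^{n-k}$. Because $x\mapsto(Qx,V^\top x)$ is a bijection of $\cM^n$, we get
\begin{equation}\label{VLN}
\bV L(\cN)=R^{-1}\cH^{n-k}\oplus\cH^k .
\end{equation}
The intersection of \eqref{VLC} and \eqref{VLN} is $\cH^n$, and their sum is $\Delta^{-1}\cH^n$. Finally, $\bV L(\{0\})=\bV\cH^n$ and $\bV L(\C^a)=\Delta^{-1}\bU^{-1}\cH^n$. We therefore have isomorphisms
\begin{align*}
\cN/(\cN\cap\cC)&\cong R^{-1}\cH^{n-k}/\cH^{n-k}=\cR(R),\\
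\cC/(\cN\cap\cC)&\cong D^{-1}\cH^k/\cH^k=\cR(D),\\
\cN\cap\cC&\cong\cH^n/\bV\cH^n\cong\cR(\bV),\\
\C^a/(\cN+\cC)&\cong\Delta^{-1}\bU^{-1}\cH^n/\Delta^{-1}\cH^n\cong\cR(\bU),
\end{align*}
each of which turns $J$ into multiplication by $\lambda$. By definition, $R$ has the partial multiplicities of $T$. Proposition~\ref{prop:factor} gives those of $\bV$ and $\bU$.
\end{proof}

The next corollary expresses the true multiplicities through ranks. It also gives a necessary and sufficient condition for the Jordan structure to be preserved.

\begin{corollary}\label{cor:tests}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item Let $K_1,K_2$ be matrices with $\ker K_1=\cC$ and $\range K_2=\cN$, and put $\rho_j=\rank(K_1J_0^jK_2)$. Then $\rho_0$ is the algebraic multiplicity of $\lambda_0$ for $T$, and exactly $\rho_{j-1}-\rho_j$ of its partial multiplicities are at least $j$.
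\item Let $\lambda_0$ be a simple eigenvalue of $\wT$ with right and left eigenvectors $x,y$. It is true, prescribed, right random, or left random according as both, neither, only the first, or only the second of $V(\lambda_0)^\top x$ and $U(\lambda_0)^\top y$ vanish.
\item The following are equivalent:
\begin{enumerate}
\item $T$ and $\wT$ have the same partial multiplicities at $\lambda_0$;
\item $D(\lambda_0)$, $G_r(\lambda_0)$, and $G_l(\lambda_0)$ are nonsingular;
\item $\widehat U=0$ and $\widehat V=0$ (for constant $U,V$: $WU=0$ and $V^\top Z=0$).
\end{enumerate}
\item Let $\lambda_0$ be an eigenvalue of $D$ but not of $T$, $G_r$, or $G_l$. Then $\wT$ has the partial multiplicities of $D$ at $\lambda_0$, and all its right and left eigenvectors there satisfy $V(\lambda_0)^\top x\ne0$ and $U(\lambda_0)^\top y\ne0$.
\end{enumerate}
\end{corollary}

\begin{proof}
1) We have $\rho_j=\dim\big((J_0^j\cN+\cC)/\cC\big)$. This is the rank of the map induced by $J_0^j$ on $(\cN+\cC)/\cC\cong\cN/(\cN\cap\cC)$.

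2) Here $a=1$, $\widehat V=V(\lambda_0)^\top x$, and $\widehat U=y^\top U(\lambda_0)$, up to scaling. So $\cN=\C$ exactly if $\widehat V=0$, and $\cC=\{0\}$ exactly if $\widehat U=0$.

3) Each condition says that the last three spaces in Theorem~\ref{thm:main} are trivial, that is, $\cC=\{0\}$ and $\cN=\C^a$.

4) Here $\cN=\{0\}$ and $\cC=\C^a$. A right eigenvector with $V(\lambda_0)^\top x=0$ would give $x/t\in L(\cN)=\cH^n$ by \eqref{LCN}, which is impossible. For left eigenvectors, apply this to $\wT^\top$.
\end{proof}

\begin{remark}\label{rem:tau}
If $D$ is replaced by $\tau D$ with $\tau\neq0$, the inverse of the perturbed function is
\[
\bV^{-1}\diag(R^{-1},0)\,\bU^{-1}+\tau^{-1}\,\bV^{-1}\diag(0,D^{-1})\,\bU^{-1}.
\]
Under the conditions of part 3) of the corollary the second term is holomorphic, and under those of part 4) the first is. In both cases the Jordan chains can be chosen independent of $\tau$. At a simple random eigenvalue, one eigenvector is independent of $\tau$ and the residue $xy^\top$ is affine in $1/\tau$. So the other eigenvector is affine in $\tau$, up to scaling. This recovers the dependence on $\tau$ found in \cite{HMP19}.
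\end{remark}

For matrix polynomials, the same data also determine the singular structure. The proof follows the classical link between controllability indices and the column degrees of a matrix fraction \cite{Kai80}.

\begin{theorem}\label{thm:indices}
Let $T$ and $D$ be matrix polynomials of degree at most $d$, where $d\ge1$ and $\nrank T=n-k$, and let $U,V\in\C^{n,k}$. Assume that the coefficient of $\lambda^d$ in $\wT$ is nonsingular, and let $\wT^{-1}=Z(\lambda I-J)^{-1}W$ be a minimal realization. Then, for all $j\ge1$,
\begin{align*}
\rank\,[\,WU\ \ JWU\ \ \cdots\ \ J^{j-1}WU\,]&=\sum_{i=1}^k\min(j,m_i+d),\\
\rank\,[\,Z^\top V\ \ J^\top Z^\top V\ \ \cdots\ \ (J^\top)^{j-1}Z^\top V\,]&=\sum_{i=1}^k\min(j,n_i+d).
\end{align*}
\end{theorem}

\begin{proof}
Let $X$ be a right minimal basis of $T$ and put $K=DV^\top X$, so that $\wT X=UK$. Column $i$ of $K$ has degree at most $m_i+d$. Let $K_h$ collect the coefficients of these powers, let $X_h$ collect the leading coefficients of the columns of $X$, and let $\widetilde A_d$ be the leading coefficient of $\wT$. Then $\widetilde A_dX_h=UK_h$ has rank $k$, so $K_h$ is nonsingular. Consequently $\wT^{-1}U=XK^{-1}$, and every polynomial vector $f$ satisfies
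\begin{equation}\label{deg}
\deg(Kf)=\max_i\,(\deg f_i+m_i+d).
\end{equation}

Let $u=\sum_{s<j}u_s\lambda^s$ with $u_s\in\C^k$. The strictly proper part of $\wT^{-1}Uu$ is
\[
Z(\lambda I-J)^{-1}\sum_{s<j}J^sWUu_s .
\]
By minimality, the sum vanishes exactly if $\wT^{-1}Uu=XK^{-1}u$ is a polynomial. Since $X$ has a polynomial left inverse, this means that $u=Kf$ for a polynomial $f$. By \eqref{deg}, these $u$ form a space of dimension $\sum_i\max(0,j-m_i-d)$. Subtracting this from $jk$ gives the first formula. The second follows by transposition.
\end{proof}

Every regular $\wT$ can be brought into this situation. Choose $\zeta$ with $\wT(\zeta)$ nonsingular and pass to $\lambda^dT(\zeta+1/\lambda)$ and $\lambda^dD(\zeta+1/\lambda)$. This M\"obius transformation preserves the minimal indices \cite{MMMM15}.

For pencils we can extract the whole regular part at once. Recall that $\cZ$ is a \emph{deflating subspace} of a regular pencil $\widetilde A-\lambda\widetilde B$ if $\dim(\widetilde A\cZ+\widetilde B\cZ)=\dim\cZ$. Below, $\star$ denotes either the transpose or the conjugate transpose. For generic $U,V$, a related description of the reducing subspaces is given in \cite[Rem.~3.6]{HMP23}.

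\begin{theorem}\label{thm:pencil}
Let $T$ be an $n\times n$ pencil of normal rank $n-k$, let $D$ be a $k\times k$ pencil, and let $U,V\in\C^{n,k}$ be such that $\wT=\widetilde A-\lambda\widetilde B$ is regular. Let the columns of $Z_r$ be a basis of the largest deflating subspace of $\wT$ in $\ker V^\top$. Define $Z_l$ in the same way from $\wT^\top$ and $\ker U^\top$.
\begin{enumerate}
\item The pencil $Z_l^\top TZ_r$ is strictly equivalent to $\diag(R_0,0_{N\times M})$, where $R_0$ is the regular part of $T$.
\item Let $V^\top=U^\star$, and let $\widetilde A^\star,\widetilde B^\star$ span the same space as $\widetilde A,\widetilde B$. Suppose that $T$ is $\star$-congruent to $\diag(R_0,S_0)$, where $R_0$ is regular and $S_0$ has no regular part. Then $Z_r^\star TZ_r$ is $\star$-congruent to $\diag(R_0,0_{M\times M})$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) By the Kronecker canonical form \cite{Gan59}, we may assume that $T=\diag(R_0,L_r,L_l^\top)$. Here $R_0$ is regular of size $r$, and $L_r$ and $L_l$ are the direct sums of the blocks $[0\ \,I_j]-\lambda[I_j\ \,0]$ for $j=m_1,\dots,m_k$ and $j=n_1,\dots,n_k$, respectively. Partition $x=(x_1,x_2,x_3)$ according to the columns of $T$, and $y=(y_1,y_2,y_3)$ according to the rows. The vectors $(1,\lambda,\dots,\lambda^j)^\top$ of the singular blocks form null bases $X$ and $Y$. The columns of $X(\lambda)$ lie in the $x_2$-block. As $\lambda$ varies, the columns of $Y(\lambda)$ span the $y_3$-block.

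Choose $\zeta$ with $\wT(\zeta)$ nonsingular and put $S=\wT(\zeta)^{-1}\widetilde B$. The deflating subspaces are the $S$-invariant subspaces, so $\range Z_r=\bigcap_j\ker V^\top S^j$. From $Y^\top\wT=G_l^\top DV^\top$ we get, for $\lambda$ near $\zeta$,
\[
\sum_{j\ge0}(\lambda-\zeta)^jV^\top S^jx
=V^\top\wT(\lambda)^{-1}\wT(\zeta)x
=\big(G_l(\lambda)^\top D(\lambda)\big)^{-1}Y(\lambda)^\top\wT(\zeta)x .
\]
Hence $x\in\range Z_r$ exactly if $V^\top x=0$ and the third block of $\wT(\zeta)x=T(\zeta)x$ is zero. As $L_l(\zeta)^\top$ has full column rank,
\[
\range Z_r=\{x:x_3=0,\ V^\top x=0\}.
\]
By \eqref{det}, $G_r(\zeta)$ is nonsingular, so $V^\top$ maps the $x_2$-block onto $\C^k$. That block has dimension $M+k$. Therefore $Z_r$ has $r+M$ columns, and the matrix $Z_{r,1}$ of its first $r$ rows has rank $r$.

In the same way, $\range Z_l=\{y:y_2=0,\ U^\top y=0\}$ has dimension $r+N$, and the matrix $Z_{l,1}$ of the first $r$ rows of $Z_l$ has rank $r$. The claim follows from
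\begin{equation}\label{compress}
Z_l^\top TZ_r=Z_{l,1}^\top R_0Z_{r,1}.
\end{equation}

2) Deflating subspaces depend only on the span of the two coefficients. So we may take $Z_l^\top=Z_r^\star$. We reach the form used in 1) by first applying the given congruence and then transforming only $S_0$. Then $Z_{l,1}^\top=Z_{r,1}^\star$. Writing $Z_{r,1}=[I_r\ \,0]K$ with $K$ nonsingular, \eqref{compress} becomes $K^\star\diag(R_0,0)K$.
\end{proof}

Part 2) applies to structure-preserving perturbations of Hermitian, symmetric, skew-symmetric, even, odd, and palindromic pencils. For a Hermitian pencil we may take $R_0$ from the canonical form under congruence \cite{Tho76}. Thus the sign characteristic is recovered as well, which \cite{HMPIII} shows for generic complex $U$.

\begin{summary}\label{sum}
For every rank-completing perturbation, the algebraic multiplicity of each eigenvalue of $\wT$ splits into four parts.
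\begin{enumerate}
\item The \emph{true} part is uncontrollable and unobservable, and has the Jordan structure of $T$.
\item The \emph{prescribed} part is controllable and observable, and has the Jordan structure of $D$.
\item The \emph{right random} part is controllable and unobservable, and has the Jordan structure of $G_r$.
\item The \emph{left random} part is uncontrollable and observable, and has the Jordan structure of $G_l$.
\end{enumerate}
For polynomial $T,D$ and constant $U,V$, the spectral data of $\wT$ also give all minimal indices of $T$.
\end{summary}

\section{Random rank-completing perturbations}\label{sec:random}
We now fix $T$ and a regular holomorphic $D$ on $\Omega$, and ask which coincidences occur for typical constant $U$ and $V$. Let $\F$ be $\R$ or $\C$. ``Almost all'' refers to Lebesgue measure. The exceptional sets to which we apply Fubini's theorem are projections of $\sigma$-compact sets, and hence measurable.

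We need a statement of Bertini type. For matrix polynomials and $\F=\C$, it is contained in \cite[Lem.~3.1]{HMPpoly}.

\begin{lemma}\label{lem:simple}
Let $\Sigma\subset\Omega$ be countable. For almost all $V\in\F^{n,k}$, all zeros of $\det G_r$ in $\Omega$ are simple and lie outside $\Sigma$. The same holds for $U$ and $\det G_l$.
\end{lemma}

\begin{proof}
For fixed $\mu$, $\det(V^\top X(\mu))$ is a nonzero polynomial in $V$. This takes care of $\Sigma$.

Cover $\Omega$ by countably many discs, on each of which some null basis $X$ contains $I_k$ as a submatrix. On such a disc $G_r=\Gamma+\Phi(\lambda)$, where $\Gamma$ consists of $k^2$ entries of $V$, and $\Phi$ depends only on the other entries. It suffices to show that, for any holomorphic $\Phi$ on a domain, $\det(\Gamma+\Phi)$ has only simple zeros for almost all $\Gamma\in\F^{k,k}$. We use induction on $k$.

For $k=1$, a multiple zero (or identical vanishing) means that $-\Gamma$ is a critical value of $\Phi$. There are at most countably many critical values.

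For $k>1$, write
\[
\Gamma+\Phi=\begin{bmatrix}G_1&b\\c^\top&\gamma+\phi\end{bmatrix},\qquad
g:=\det(\Gamma+\Phi)=(\gamma+\phi)\det G_1-c^\top\adj(G_1)\,b ,
\]
where $\gamma$ is the last diagonal entry of $\Gamma$. For almost every leading block of $\Gamma$, the function $\det G_1$ has only simple zeros. There are countably many of them, and at each such zero $\mu$ we have $\adj G_1(\mu)\ne0$. Thus $g(\mu)$ is a nonzero polynomial in the off-diagonal blocks of $\Gamma$, and it does not depend on $\gamma$. For almost all choices of these blocks, $g$ and $\det G_1$ have no common zero. On the domain where $\det G_1\neq0$, we have $g/\det G_1=\gamma+\psi(\lambda)$ with $\psi$ independent of $\gamma$. The case $k=1$ finishes the proof.
\end{proof}

It remains to decide whether right and left random eigenvalues meet. When $V=U$, the answer depends on whether
\begin{equation}\label{same}
\nrank\begin{bmatrix}T\\T^\top\end{bmatrix}=n-k ,
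\end{equation}
that is, whether $T$ and $T^\top$ have the same null bases.

\begin{theorem}\label{thm:generic}
Let $T$ be holomorphic on $\Omega$ of normal rank $n-k$, and let $D$ be holomorphic on $\Omega$ and regular. Consider one of the following families:
\begin{enumerate}
\item[(a)] $U,V\in\F^{n,k}$ are chosen independently;
\item[(b)] $U\in\C^{n,k}$ and $V=\overline U$;
\item[(c)] $V=U\in\F^{n,k}$, and \eqref{same} does not hold.
\end{enumerate}
For almost all members of the family, $\wT$ is regular and every random eigenvalue is a simple eigenvalue of $\wT$, for which exactly one of $V^\top x$ and $U^\top y$ vanishes. If also $\Lambda(T)\cap\Lambda(D)=\emptyset$, then:
\begin{enumerate}
\item each eigenvalue of $T$ keeps its partial multiplicities in $\wT$, and $V^\top Z=0$ and $WU=0$ there;
\item each eigenvalue of $D$ keeps its partial multiplicities in $\wT$, and $V^\top x\ne0$ and $U^\top y\ne0$ for all its eigenvectors.
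\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:simple} with $\Sigma=\Lambda(T)\cup\Lambda(D)$. By \eqref{det} and Corollary~\ref{cor:tests}, it remains to show that $\det G_r$ and $\det G_l$ have no common zero for almost all members. In case (a), fix $V$ and apply the lemma to $U$, taking for $\Sigma$ the zeros of $\det G_r$.

In cases (b) and (c), where $\F=\C$ in case (b), suppose that $\mu_0$ is a simple zero of both determinants for $U=U_0\in\F^{n,k}$. By the implicit function theorem, there are a disc around $\mu_0$ and a ball $\cB\subset\C^{n,k}$ around $U_0$ such that, for $U\in\cB$, the two determinants have unique zeros $\alpha(U)$ and $\beta(U)$ in the disc. The zero $\beta$ of $\det G_l$ is holomorphic in $U$. It is not constant, because $\det(U^\top Y(\mu_0))$ is a nonzero polynomial. The zero $\alpha$ of $\det G_r$ is antiholomorphic in case (b) and holomorphic in case (c).

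Countably many such neighborhoods cover all pairs $(U_0,\mu_0)$. So it suffices to show that $\alpha=\beta$ holds only on a null subset of $\cB\cap\F^{n,k}$. If this fails, analyticity gives $\alpha\equiv\beta$ on $\cB$.

In case (b), $\beta$ would then be both holomorphic and antiholomorphic, hence constant. This is a contradiction.

In case (c), let $\mu$ lie in the open set $\beta(\cB)$. The hypersurfaces
\[
\{U:\det(U^\top X(\mu))=0\}\quad\text{and}\quad\{U:\det(U^\top Y(\mu))=0\}
\]
in $\C^{n,k}$ have the same nonempty intersection with $\cB$. Both are irreducible, since a linear change of variables turns each defining polynomial into the determinant of a $k\times k$ matrix of indeterminates. Hence they are equal. If some $x\in\range X(\mu)$ were outside $\range Y(\mu)$, we could choose $U$ with $U^\top x=0$ and $U^\top Y(\mu)=I_k$. This $U$ would lie on the first hypersurface only. Thus $\range X(\mu)=\range Y(\mu)$, and the matrix in \eqref{same} has rank at most $n-k$ on an open set. By the identity theorem, \eqref{same} holds, contrary to the assumption.
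\end{proof}

\begin{remark}\label{rem:poly}
Let $T$ and $D$ be matrix polynomials, and let $X,Y$ be minimal bases with leading column coefficients $X_h,Y_h$. The coefficient of $\lambda^{M+N}$ in $p=\det G_r\det G_l$ is $\det(V^\top X_h)\det(U^\top Y_h)$. It is nonzero for almost all members of each family. In that case there are $M$ right and $N$ left random eigenvalues. None of them is infinite, since $X_h$ and $Y_h$ are the values at $0$ of null bases of the reversal of $T$.

The conclusions of Theorem~\ref{thm:generic}, with $\infty$ included, can therefore fail only if this coefficient vanishes, or the discriminant of $p$ vanishes, or $p$ vanishes at a finite eigenvalue of $T$ or $D$. These are polynomial equations in $U$ and $V$, so ``almost all'' can be replaced by ``generic''. Case (a) thus contains the classifications in \cite[Thms.~4.3 and 4.6]{HMP19} and \cite[Thm.~3.2]{HMPpoly}, with no restriction on the Jordan structure of $T$ or $D$. Case (b) extends the classification of \cite{HMPIII} beyond Hermitian pencils.

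Case (c) covers $\top$-even, $\top$-odd, and $\top$-palindromic pencils with $M>0$, also with real $U$. For these, the left null space at $\lambda$ is the right null space at $-\lambda$ or $1/\lambda$, and the Kronecker form shows that $\lambda\mapsto\range X(\lambda)$ is injective.
\end{remark}

Symmetric and skew-symmetric functions satisfy \eqref{same}. The next theorem treats this remaining case.

\begin{theorem}\label{thm:double}
Let $T$ and $D$ be as in Theorem~\ref{thm:generic}, and assume \eqref{same}. For almost all $U\in\F^{n,k}$, the function $\wT=T+UDU^\top$ is regular and the following hold.
\begin{enumerate}
\item Every random eigenvalue $\mu$ lies outside $\Lambda(T)\cup\Lambda(D)$ and has algebraic multiplicity two. It has a common right and left eigenvector $x$ with $U^\top x=0$.
\item If $D+D^\top\not\equiv0$, every random eigenvalue has one Jordan block of size two. If $T$ and $D$ are skew-symmetric, every random eigenvalue is semisimple.
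\item If $\Lambda(T)\cap\Lambda(D)=\emptyset$, an eigenvalue of $\wT$ is true if and only if $U^\top Z=0$. It then has the same partial multiplicities for $T$ and $\wT$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{same} we may take $Y=X$, so that $G_r=G_l=:G$. Let $U$ be as in Lemma~\ref{lem:simple} for $\Sigma=\Lambda(T)\cup\Lambda(D)$. If $D+D^\top\not\equiv0$, we add to $\Sigma$ the points where $D+D^\top$ vanishes.

1) The multiplicity follows from \eqref{det}. If $G(\mu)c=0$ with $c\ne0$, then $x=X(\mu)c$ has the stated properties.

2) Evaluate all matrices at a random eigenvalue $\mu$. The matrix $G$ has rank $k-1$; let $w$ span $\ker G^\top$. Since $X^\top Uw=0$ and $\ker T^\top=\range X$, there is a $z$ with $Tz=Uw$.

Suppose that $\wT x=0$. Multiplying by $X^\top$ gives $G^\top DU^\top x=0$, so $DU^\top x=sw$ for a scalar $s$. Then $T(x+sz)=0$, so $x=Xc-sz$ for some $c$, and
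\begin{equation}\label{sc}
Gc=s\,(D^{-1}w+U^\top z).
\end{equation}
Conversely, each solution $(s,c)$ of \eqref{sc} gives a vector $Xc-sz\in\ker\wT$, and this correspondence is bijective. The solutions with $s=0$ form a line. A solution with $s\ne0$ exists exactly if
\[
q:=w^\top(D^{-1}w+U^\top z)=w^\top D^{-1}w+z^\top Tz
\]
is zero. So $\dim\ker\wT(\mu)$ is two if $q=0$, and one otherwise. If $T$ and $D$ are skew-symmetric, then $q=0$.

Now let $D+D^\top\not\equiv0$, so that $D(\mu)^{-1}$ is not skew-symmetric. Replace $U$ by $UK$ with $K\in\F^{k,k}$ nonsingular. This keeps the random eigenvalues and $z$, and changes $w$ into $K^{-1}w$. Thus $q$ becomes
\[
(K^{-1}w)^\top D^{-1}(K^{-1}w)+z^\top Tz ,
\]
a nonconstant rational function of $K$. For almost all $K$, it is nonzero at each of the countably many random eigenvalues.

Let $\mathcal E$ be the set of $U$ for which $\dim\ker\wT(\mu)\ge2$ at some $\mu\notin\Lambda(T)\cup\Lambda(D)$. We have shown that $UK\notin\mathcal E$ for almost all pairs $(U,K)$. By Fubini's theorem, $\mathcal EK^{-1}$ is a null set for some nonsingular $K$. Hence $\mathcal E$ is a null set.

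3) The condition $U^\top Z=0$ means that $\cN=\C^a$. By Corollary~\ref{cor:tests}, it holds at a true eigenvalue, and the partial multiplicities agree there. By Theorem~\ref{thm:main}, $\cN=\{0\}$ at a prescribed eigenvalue, and $\dim\cN=1<a=2$ at a random one.
\end{proof}

\section{An extraction method for singular eigenvalue problems}\label{sec:method}
Let $U,V$ be constant. The spectral triples of finitely many distinct eigenvalues can be combined into one triple with a block diagonal $J$. The spectral projectors of $J$ are polynomials in $J$, so the spaces \eqref{CN} of the combined triple are the direct sums of the individual ones. The construction is also invariant under similarity.

It follows that no Jordan form is needed: any minimal realization of the sum of the principal parts will do. Contour integral methods produce such realizations \cite{Bey12,BEG23}. This leads to Algorithm~1.

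\medskip
\noindent\rule{\textwidth}{0.5pt}\\
\textbf{Algorithm 1: Eigenvalues of a singular holomorphic $T$ in a compact set $\Omega_0\subset\Omega$.}\\[-2mm]
\rule{\textwidth}{0.3pt}\\
\textbf{Input:} $T$, $\Omega_0$, and $k=n-\nrank T$.\\
\textbf{Output:} A matrix with the eigenvalues and partial multiplicities of $T$ in $\Omega_0$.\\[1mm]
\begin{tabular}{lp{0.88\textwidth}}
{\footnotesize 1:}& Choose any $U,V\in\C^{n,k}$ and $D$ such that $\wT=T+UDV^\top$ is regular.\\
{\footnotesize 2:}& Compute a minimal realization $(Z,J,W)$ of the sum of the principal parts of $\wT^{-1}$ in $\Omega_0$.\\
{\footnotesize 3:}& Compute $\cC$ and $\cN$ from \eqref{CN}, with $\widehat U=WU$ and $\widehat V=V^\top Z$.\\
{\footnotesize 4:}& Return a matrix of the map induced by $J$ on $\cN/(\cN\cap\cC)$.
\end{tabular}\\
\rule{\textwidth}{0.5pt}
\medskip

By Theorem~\ref{thm:main}, the output is correct in exact arithmetic for every choice in Line~1, including the $k$-entry perturbation of Section~\ref{sec:sparse}. Lines~3 and~4 can be carried out for one eigenvalue at a time. At a simple eigenvalue they reduce to the test of \cite{HMP19}. At an eigenvalue of multiplicity $a$ they need rank decisions for subspaces of $\C^a$ only. We do not analyze the effect of rounding errors on these decisions.

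\section{Examples}\label{sec:ex}
Both examples can be verified by hand.

\begin{example}\label{ex:merge}
Let $T=\diag(T_0,\lambda)$ with $T_0$ from \eqref{ex0}. This symmetric pencil has the simple eigenvalue $0$. For $U=V=e_3+e_4$ and $D=1$,
\[
\wT(\lambda)=\begin{bmatrix}0&-\lambda&1&0\\-\lambda&0&0&0\\1&0&1&1\\0&0&1&1+\lambda\end{bmatrix},
\qquad\det\wT=-\lambda^3 .
\]
There is a single Jordan chain $x_1=e_2$, $x_2=e_3-e_4$, $x_3=e_4-e_1$. As in \eqref{ex0}, we have $U^\top x_1=0$ and $x_1^\top\wT'(0)x_1=0$. So the indicators of \cite{HMP19} take the same values in both examples, although $0$ is spurious there and true here.

With $Z=[x_1\ x_2\ x_3]$ we find $V^\top Z=[0\ 0\ 1]$, so $\cN=\operatorname{span}(e_1,e_2)$. The principal part of $\wT^{-1}U$ is $x_1/\lambda$, so $\cC=\operatorname{span}(e_1)$. The true multiplicity is therefore one, and it sits in the middle of the chain. In Theorem~\ref{thm:pencil} we have $Z_r=[x_1\ x_2]$ and $Z_r^\top TZ_r=\diag(0,\lambda)$, which shows the regular part with its sign.
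\end{example}

\begin{example}
Let
\[
T(\lambda)=\lambda^2\begin{bmatrix}e^{2\lambda}&-e^\lambda\\-e^\lambda&1\end{bmatrix},\qquad
U=\begin{bmatrix}1\\0\end{bmatrix},\qquad V=\begin{bmatrix}1\\-1\end{bmatrix},\qquad D=1 .
\]
Here $X=Y=[1\ \ e^\lambda]^\top$ and $\det\wT=\lambda^2(1-e^\lambda)$. For each integer $m\ne0$, the value $\mu=2\pi im$ is a simple eigenvalue with $x=[1\ \ 1]^\top$ and $y=[\mu^2\ \ \mu^2+1]^\top$. Since $V^\top x=0$ and $U^\top y\ne0$, it is right random.

At $0$ there is one Jordan block of size three. The function $V^\top\wT^{-1}=Y^\top$ is holomorphic, so $\cN=\C^3$. The function $\wT^{-1}U=X/(1-e^\lambda)$ has a simple pole, so $\dim\cC=1$. On $\cN/\cC$ we obtain one Jordan block of size two, which is the structure of $T$ at $0$.
\end{example}

\section{Conclusions}\label{sec:concl}
Regularity of the perturbed problem is all that a rank-completing perturbation needs. Under this condition, the eigenvalues and partial multiplicities of a singular holomorphic matrix function are those of the uncontrollable and unobservable part of a system built from the Jordan chains. Genericity serves only to keep the four kinds of eigenvalues apart, so that eigenvectors suffice.

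Sparse, deterministic, and real symmetric perturbations can therefore be used without loss of information in exact arithmetic. A finite precision analysis of the decomposition at multiple or clustered eigenvalues remains open.

\noindent\textbf{Acknowledgment of prior work.} For symmetric pencils with $k=1$, the double eigenvalues and their Jordan blocks in Theorem~\ref{thm:double} go back to Mehl, Mehrmann, and Wojtylak \cite{MMW17}.

\end{document}
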